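\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{When does maximizing the sum of two generalized Rayleigh quotients have an exact semidefinite formulation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Semidefinite formulations for the sum of two Rayleigh quotients}
\institute{}
\maketitle

\begin{abstract}
Maximizing the sum of two generalized Rayleigh quotients (SRQ) can be done by searching over a one-parameter family of semidefinite programs (SDPs). We determine all pairs of denominators for which a single SDP suffices, with the numerators entering as linear data. Such an SDP exists if and only if the dimension is at most three, or the denominators are proportional, or the dimension is four and the denominator pencil has a triple eigenvalue. In these cases the first sum-of-squares relaxation is exact. In all other cases no SDP of any size is exact. For generic data in dimension at least $26$, there is no exact SDP even if it may depend arbitrarily on one of the numerators. This settles the semidefinite version of a hidden convexity problem posed by Xia. As an application, Tikhonov regularized total least squares has an exact SDP with at most three unknowns and has none with five or more.
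\keywords{fractional programming, Rayleigh quotient, hidden convexity, semidefinite programming, sum of squares.}
\subclass{90C32 \and 90C22 \and 90C26 \and 14P10}
\end{abstract}

\section{Introduction}
Given real symmetric $n\times n$ matrices $B,D$ and positive definite matrices $W,V$, consider the problem
\[
{\rm(SRQ)}\qquad \max_{x\ne0}\ \frac{x^TBx}{x^TWx}+\frac{x^TDx}{x^TVx}.
\]
It was studied by Zhang \cite{Zhang}, with motivation from multi-user MIMO systems and sparse Fisher discriminant analysis. Maximizing one quotient is an eigenvalue problem, and hence a semidefinite program (SDP). With two quotients, local non-global maximizers appear.

Nguyen, Sheu and Xia \cite{NSX} reduced (SRQ) to a one-dimensional search in which each function evaluation is an SDP. Wang, Wang and Xia \cite{WWX} organized this search as a branch-and-bound method that reaches accuracy $\epsilon$ after $O(1/\epsilon)$ SDPs, and Wang and Xia \cite{WX} later gave a faster method based on eigenvalue computations. Moreover, only four quadratic forms are involved, so the algorithm of Grigoriev and Pasechnik \cite{GP} compares the optimal value with a given rational number in polynomial time.

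These results suggest that (SRQ) might be one convex program in disguise. Xia \cite[Section 5]{Xia} conjectured that every polynomially solvable problem has a hidden convex reformulation. His Open Problem 6 asks for such a reformulation of (SRQ), and his Open Problem 5 asks the same for Tikhonov regularized total least squares. The latter has an exact SDP when the regularization matrix is the identity \cite[Section 4.3]{Xia}. Convergent hierarchies of SDP relaxations are also available for sums of ratios \cite{BHL,GWZ}.

On the other hand, Scheiderer \cite{Sch} discovered convex semialgebraic sets without any semidefinite representation. Fawzi \cite{Faw} gave an elementary version of his method and applied it to separable states. Their main examples come from spaces of polynomials that are invariant under translations and dilations. The space attached to (SRQ) has no such invariance, and its dimension is only $O(n^2)$, against order $n^4$ for all quartic forms.

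In this paper, we show that (SRQ), with $W,V$ fixed and $B,D$ as linear data, has an exact SDP formulation in precisely the following cases:
\begin{enumerate}
\item[(a)] $W$ is a multiple of $V$;
\item[(b)] $n\le3$;
\item[(c)] $n=4$ and $V^{-1}W$ has an eigenvalue of multiplicity three.
\end{enumerate}
Thus, for $n\ge5$, a single SDP exists only when the two quotients merge into one. The negative part uses Scheiderer's principle. Its new ingredients are a description of the polynomials obtained by magnifying (SRQ) near a point, and explicit nonnegative polynomials of this kind that are not sums of squares. Case (c) lies outside Hilbert's classical cases, and we prove it by a factorization over the quaternions. The SDP subproblems of \cite{NSX,WWX} have $B$ in their constraints, so we also treat formulations that depend arbitrarily on $B$. They fail for generic data when $n\ge26$.

The paper is organized as follows. Section 2 defines exact formulations and gives two lemmas. Section 3 derives a necessary condition, and Section 4 presents three examples that violate it. Section 5 proves the classification. Section 6 treats a fixed numerator and total least squares. Section 7 concludes.

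Throughout, $v(\cdot)$ is the optimal value of problem $(\cdot)$ and $A\bullet X={\rm trace}(AX)$. A symmetric matrix $A$ is identified with the form $A(x)=x^TAx$, and products such as $WV$ are products of forms (except in $V^{-1}W$). We write $H_k$ for the space of real forms of degree $k$, and SOS for ``a sum of squares of real polynomials''. The cone of SOS polynomials of bounded degree is closed. A form is \emph{positive} if it is positive at every nonzero real point.

\section{Preliminaries}

In this section, we first define exact formulations. Then we show that they yield sum-of-squares certificates which survive magnification.

A \emph{shadow} (spectrahedral shadow) is a set $\{\pi(y):M(y)\succeq0\}$, where $\pi$ and $M$ are affine maps and $M$ takes symmetric matrix values. Affine images and preimages, closures and dual cones of shadows are shadows \cite{GN,NP}.

For fixed $W,V$, the value $v({\rm SRQ})$ is a convex function of $(B,D)$. We say that (SRQ) has an \emph{exact SDP formulation} if the epigraph
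\begin{equation}\label{epi}
\{(B,D,\tau):\ v({\rm SRQ})\le\tau\}
\end{equation}
is a shadow. The size of the representation and its dependence on $W,V$ are unrestricted. This definition covers every minimization SDP whose constraints are jointly affine in its variables and in $B,D$. By taking a dual cone, it also covers every identity
\[
v({\rm SRQ})=\sup\{B\bullet X+D\bullet Y:\ (X,Y)\in S\}\quad\hbox{for all }B,D,
\]
with $S$ a shadow.

Define
\[
\cL=W H_2+V H_2,\qquad \cP=\cP(W,V)=\{f\in\cL:\ f\ge0\hbox{ on }\R^n\}.
\]
Both depend only on the \emph{pencil} ${\rm span}\{W,V\}$. The set (\ref{epi}) is the preimage of $\cP$ under the linear map $(B,D,\tau)\mapsto\tau WV-BV-DW$, which maps onto $\cL$. Hence an exact SDP formulation exists if and only if $\cP$ is a shadow. In particular, if every member of $\cP$ is SOS, then
\begin{equation}\label{sos}
v({\rm SRQ})=\min\{\tau:\ \tau WV-BV-DW\hbox{ is SOS}\},
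\end{equation}
which is an SDP with one matrix variable of order $n(n+1)/2$.

We use the following consequence of compactness several times.
\begin{quote}
(E) If $f,g$ are quartic forms, $g\ge0$, and $f>0$ at all nonzero real zeros of $g$, then $f+kg$ is positive for large $k$.
\end{quote}

The next two lemmas are versions of the arguments of Scheiderer \cite{Sch} and Fawzi \cite{Faw}; the first goes back to \cite{GPT}. We include proofs in the form that we need.

\begin{lem}\label{lem:U}
Let $C$ be a shadow consisting of nonnegative quartic forms. Then there is a finite-dimensional space $U$ of functions on $\R^n$, all analytic on one dense open set, such that every $f\in C$ is a sum of squares of members of $U$.
\end{lem}
\begin{proof}
Write the dual cone as $C^*=\{\pi(y):M(y)\succeq0\}$. After restricting to the affine hull of the feasible set and removing the common kernel of $M$, we may assume strict feasibility. Evaluation at $x$ belongs to $C^*$. By semialgebraic choice it equals $\pi(y(x))$ for a semialgebraic map $y(x)$ with $M(y(x))\succeq0$.

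For $f\in C$, SDP duality gives $Z\succeq0$ and $c\ge0$ with $\langle\pi(y),f\rangle=Z\bullet M(y)+c$ for all $y$. Therefore
\[
f(x)=\|Z^{1/2}M(y(x))^{1/2}\|_F^2+c.
\]
Let $U$ be spanned by $1$ and the entries of $M(y(x))^{1/2}$. These functions are semialgebraic, hence analytic on a dense open set \cite{BCR}.\qed
\end{proof}

\begin{lem}\label{lem:lim}
Let $U$ be a finite-dimensional space of functions on $\R^n$ that are analytic near $p$. Let $\gamma(\epsilon,\xi)$ be a polynomial map with $\gamma(0,\xi)\equiv p$. Suppose that $f_\epsilon$ is a sum of squares of members of $U$ for all small $\epsilon>0$, and that $f_\epsilon(\gamma(\epsilon,\xi))\to F(\xi)$ for every $\xi$ as $\epsilon\downarrow0$. Then $F$ is SOS.
\end{lem}
\begin{proof}
For $u_1,\dots,u_m\in U$ and points $\xi_1,\dots,\xi_m$, consider
\[
\Delta(\epsilon)=\det[u_i(\gamma(\epsilon,\xi_j))]_{i,j=1}^m
\]
as an analytic germ at $\epsilon=0$. Take the largest $m$ for which some such germ is nonzero; if there is none, then $F=0$. Among the nonzero germs of this size, choose one with the least order of vanishing, say $k$.

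Let $\Delta_j(\epsilon,\xi)$ be obtained by replacing $\xi_j$ with $\xi$. It vanishes to order at least $k$, and its Taylor coefficients in $\epsilon$ are polynomials in $\xi$. Thus $\psi_j=\Delta_j/\Delta$ converges pointwise to a polynomial $P_j(\xi)$. All determinants of size $m+1$ vanish, so for each $\xi$ and small $\epsilon>0$,
\[
u(\gamma(\epsilon,\xi))=\sum_{j=1}^m\psi_j(\epsilon,\xi)\,u(\gamma(\epsilon,\xi_j))\qquad(u\in U).
\]
It follows that $f_\epsilon(\gamma(\epsilon,\xi))=\psi^TZ_\epsilon\psi$, where $Z_\epsilon\succeq0$ is independent of $\xi$ and has diagonal entries $f_\epsilon(\gamma(\epsilon,\xi_j))$. These converge, so a subsequence of $Z_\epsilon$ tends to some $Z\succeq0$. Hence $F=P^TZP$.\qed
\end{proof}

\section{A necessary condition}

In this section, we magnify the members of $\cP$ near a point.

Use coordinates $(t,\xi)$ on $\R^n$, and let $z$ be one of the coordinates of $\xi$. Suppose that the pencil has a basis
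\begin{equation}\label{nf}
w_0=t^2+N(\xi),\qquad w_1=tz+q(\xi),
\end{equation}
where $N\succeq0$ and the restriction of $q$ to $z=0$ is nondegenerate. Put $e=q^2+z^2N$. Let $\cT$ be the space of polynomials in $\xi$ of the form
\begin{equation}\label{T}
F=a+zb+q\ell+\kappa e,\qquad \deg a,\ \deg b\le2,\quad\deg\ell\le1,\quad\kappa\in\R.
\end{equation}

To see where $\cT$ comes from, set
\[
g_0=t^2+\epsilon^2N,\qquad g_1=tz+\epsilon q,\qquad g_2=tq-\epsilon zN.
\]
Then $g_0=w_0(t,\epsilon\xi)$ and $\epsilon g_1=w_1(t,\epsilon\xi)$. Direct expansion gives
\begin{equation}\label{id}
\epsilon g_2=tg_1-zg_0,\qquad \epsilon e=qg_1-zg_2,\qquad g_0e=Ng_1^2+g_2^2.
\end{equation}
Homogenize $a,b,\ell$ to degrees $2,2,1$ using $t$, and put
\[
F_\epsilon=ag_0+bg_1+\ell g_2+\kappa e.
\]
Then $F_0$ is the homogenization of $F$ to degree four. By the first two identities in (\ref{id}), for $\epsilon>0$ we have
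\begin{equation}\label{lift}
F_\epsilon(t,\xi)=f_\epsilon(t,\epsilon\xi)\quad\hbox{for some }f_\epsilon\in\cL.
\end{equation}
The third identity gives
\begin{equation}\label{Q}
F_0=Q(t,z,q),\qquad g_0F_\epsilon=Q(g_0,g_1,g_2),
\end{equation}
where
\[
Q(k_0,k_1,k_2)=ak_0^2+bk_0k_1+\ell k_0k_2+\kappa(Nk_1^2+k_2^2)
\]
is a ternary quadratic form whose coefficients depend on $(t,\xi)$ but not on $\epsilon$.

\begin{thm}\label{thm:nec}
Suppose that the pencil has a basis (\ref{nf}). If $\cP$ is a shadow, then every nonnegative polynomial in $\cT$ is SOS.
\end{thm}
\begin{proof}
Let $F\in\cT$ be nonnegative. Let $Z$ be the subset of the unit sphere on which $t=z=q=0$. The pencil contains a positive form, so $N>0$ at every nonzero point with $t=q=0$. Consequently $t^2(t^2+\|\xi\|^2)+e$ is positive on the sphere outside $Z$.

At a point of $Z$, the map $(t,z,q):\R^n\to\R^3$ is a submersion, by the nondegeneracy assumption. Since $F_0\ge0$, (\ref{Q}) shows that $Q\succeq0$ there. For $\eta>0$, replace $a$ by $a+\eta(t^2+\|\xi\|^2)$ and $\kappa$ by $\kappa+\eta$. As the SOS cone is closed, it suffices to treat these perturbations. So we may assume that
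\begin{equation}\label{strict}
Q\succ0\hbox{ on }Z,\qquad F_0>0\hbox{ on the rest of the sphere.}
\end{equation}

Choose a neighborhood $O$ of $Z$ in the sphere on whose closure $Q\succ0$ and $N>0$; it is empty if $Z$ is empty. On $O$ we have $g_0>0$, and hence $F_\epsilon\ge0$ by (\ref{Q}). Outside $O$ we have $F_\epsilon>0$ for small $\epsilon$, by uniform convergence. Thus $f_\epsilon\in\cP$ for small $\epsilon>0$. By compactness, the same reasoning gives $F_\epsilon\ge0$ when $N,q$ are perturbed slightly and $a,b,\ell,\kappa$ are kept fixed.

Take $U$ from Lemma \ref{lem:U}, applied to $\cP$, and choose a point $p$ close to $(1,0)$ near which $U$ is analytic. Rescale $w_0$ and subtract a multiple of it from $w_1$, so that $w_0(p)=1$ and $w_1(p)=0$. Move $p$ to $(1,0)$ by a linear map close to the identity. Complete the square in $t$ in $w_0$, and take the coefficient of $t$ in $w_1$ as the new coordinate $z$. This restores (\ref{nf}), with forms $N_p,q_p$ that tend to $N,q$ as $p\to(1,0)$.

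Let $F^p$ be given by (\ref{T}) with $N_p,q_p$ in place of $N,q$. By (\ref{lift}) and Lemma \ref{lem:lim} with $\gamma=(1,\epsilon\xi)$, the polynomial $F^p$ is SOS. Letting $p\to(1,0)$ shows that $F$ is SOS.\qed
\end{proof}

\section{Three examples}

In this section, we show that the conclusion of Theorem \ref{thm:nec} fails for three types of pencils. Denote the eigenvalues of $V^{-1}W$ by $r_1\le\cdots\le r_n$. Each construction starts from
\[
(q-z)^2+z^2N=e-2zq+z^2\in\cT.
\]

\begin{exam}\label{ex1}
Let $n=4$ and $r_2<r_3$.
\end{exam}
For $r_2<r<r_3$, the form $w_1=W-rV$ has inertia $(2,2)$. Take $w_0=V$, choose $p$ with $w_0(p)=1$ and $w_1(p)=0$, and let $\xi$ range over the $V$-orthogonal complement of $p$. This gives (\ref{nf}) with $N\succ0$. The restriction of $q$ to $z=0$ has inertia $(1,1)$, so we may write $\xi=(x,y,z)$ with $q(x,y,0)=xy$.

Choose $c>0$ with $|q|\le cN$, and $0<\beta\le1/2$ with $2\beta^3c^2\le1$. For $0<\delta\le1$, define
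\[
F=(q-z)^2+z^2(N-\beta\delta^2)+\delta^6\in\cT.
\]
Clearly $F\ge0$ where $N\ge\beta\delta^2$. Elsewhere $|q|\le c\beta\delta^2$, so
\[
\beta\delta^2z^2\le2\beta\delta^2(q-z)^2+2\beta\delta^2q^2\le(q-z)^2+\delta^6.
\]
Thus $F$ is nonnegative. As $\delta\to0$,
\[
\delta^{-6}F(\delta X,\delta Y,\delta^2XY)\ \longrightarrow\ X^2Y^2\widetilde N(X,Y)-\beta X^2Y^2+1
\]
for a quadratic form $\widetilde N$. Motzkin's argument \cite{Mot} shows that this limit is not SOS. Indeed, by the Newton polygon, the squared polynomials could only involve $1,XY,X^2Y,XY^2$, and the coefficient of $X^2Y^2$ would then be nonnegative. Hence $F$ is not SOS for small $\delta$.

The other two examples need a different sextic.

\begin{lem}\label{lem:G}
With $R=X^2+Y^2$, the polynomial
\[
G=\Big(R-\frac32\Big)^2(X-1)^2+\frac14Y^2(R-1)
\]
is not SOS.
\end{lem}
\begin{proof}
Suppose that $G=\|h\|^2$ for a vector $h$ of polynomials, necessarily of degree at most three. Since $G(1,Y)=Y^4/4$, every component of $h(1,Y)$ is a multiple of $Y^2$. So $h$ takes the same value at the two points $(1,\pm1/\sqrt2)$. These points lie on the circle $R=3/2$, at angles $\pm\theta_0$ with $0<\theta_0<\pi/4$.

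On that circle $G=\frac3{16}\sin^2\theta$, so $h$ vanishes at $\theta=0,\pi$. Hence $h=\frac{\sqrt3}4\sin\theta\,m(\theta)$, where $m$ is a vector of trigonometric polynomials of degree at most two and $\|m\|\equiv1$. Bernstein's inequality, applied to the inner products of $m$ with unit vectors, gives $\|m'\|\le2$. But $m(\theta_0)=-m(-\theta_0)$. So two antipodal points are joined on the unit sphere by a path of length at most $4\theta_0<\pi$, a contradiction.\qed
\end{proof}

\begin{exam}\label{ex2}
Let $n=4$ and $r_1<r_2=r_3<r_4$.
\end{exam}
After diagonalization and scaling, $r_4V-W$ and $W-r_1V$ become $s_1^2+s_2^2+s_3^2$ and $s_2^2+s_3^2+s_4^2$. Substitute
\[
s_1=\frac{t-z/2}{\sqrt2},\qquad s_2=\frac{t+z/2}{\sqrt2},\qquad s_3=x,\qquad s_4=\frac y{\sqrt2}.
\]
The two forms become $w_0$ and $(w_0+w_1)/2$ in (\ref{nf}), with $q=x^2+y^2$ and $N=x^2+z^2/4$. Thus $\cT$ contains
\[
P=(q-z)^2+z^2N=(q-z)^2+z^2x^2+z^4/4.
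\]

\begin{exam}\label{ex3}
Let $n=5$, and suppose that $V^{-1}W$ has an eigenvalue of multiplicity four.
\end{exam}
The pencil is spanned by a positive form and a form of rank one, and all such pencils are congruent. We may therefore take (\ref{nf}) with $q=x^2+y^2+u^2$ and $N=q+z^2/4$, since then $w_0-w_1=(t-z/2)^2$. Now $\cT$ contains
\begin{align*}
P&=(q-z)^2+z^2N+u^2-2zyu\\
&=(q-z)^2+z^2x^2+z^4/4+z^2u^2+(u-zy)^2.
\end{align*}

We finish Examples \ref{ex2} and \ref{ex3} together. For $0<\delta\le1$, let
\[
F=P-z^2x^2+\Big(z-\frac32\delta^2\Big)^2(x-\delta)^2+\frac14\delta^2y^2(z-\delta^2)+\delta^8.
\]
The difference $F-P$ has degree three and its cubic terms are divisible by $z$. Hence $F\in\cT$.

Put $s=q-z$, and note that $P-z^2x^2\ge s^2$. If $z\ge\delta^2$, then clearly $F\ge0$. If $z<\delta^2$, we use $y^2\le s+z-x^2$, $\ \delta^2-z\le\delta^2+|s|$ and
\[
(z-x^2)(\delta^2-z)=z(x-\delta)^2-(z-\delta x)^2
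\]
to obtain
\[
y^2(\delta^2-z)\le\delta^2(x-\delta)^2+|s|(\delta^2+|s|).
\]
Since $(z-\frac32\delta^2)^2\ge\delta^4/4$ in this range, it follows that
\[
F\ge s^2-\frac14\delta^2|s|(\delta^2+|s|)+\delta^8\ge0.
\]
So $F$ is nonnegative.

Finally, substitute $x=\delta X$, $y=\delta Y$, $z=\delta^2R$ and, in Example \ref{ex3}, $u=\delta^3RY$. Then $P-z^2x^2=O(\delta^8)$, and $\delta^{-6}F\to G$ as $\delta\to0$. By Lemma \ref{lem:G}, $F$ is not SOS for small $\delta$.

By Theorem \ref{thm:nec}, the cone $\cP$ is not a shadow in any of the three examples.

\section{The classification}

In this section, we first treat the exceptional pencil in dimension four and then prove the main theorem.

Let $\Sigma$ be the cone of SOS quartic forms in four variables. We need two results of Blekherman \cite[Corollaries 1.4 and 2.3, Lemma 2.4, Theorem 2.7]{Ble}.
\begin{enumerate}
\item[(B1)] A positive form on the boundary of $\Sigma$ is a sum of four squares, and is not a sum of three.
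\item[(B2)] If $\Lambda$ spans an extreme ray of $\Sigma^*$ and is not a point evaluation, then the kernel of the quadratic form $h\mapsto\Lambda(h^2)$ on $H_2$ has dimension four, and its members have no common complex projective zero.
\end{enumerate}

\begin{thm}\label{thm:four}
Let $\rho=x_1^2+x_2^2+x_3^2$. Every nonnegative quartic form in $t,x_1,x_2,x_3$ that belongs to $t^2H_2+\rho H_2$ is SOS.
\end{thm}
\begin{proof}
Suppose not. The form $(t^2+\rho)^2$ lies in this space and in the interior of $\Sigma$. Adding a suitable multiple of it to a counterexample, we obtain a positive form $f\in t^2H_2+\rho H_2$ on the boundary of $\Sigma$.

Some extreme ray $\Lambda$ of $\Sigma^*$ vanishes at $f$, and it is not a point evaluation. Let $K$ be its kernel as in (B2). Every SOS representation of $f$ uses only members of $K$. By (B1), $f=h_0^2+h_1^2+h_2^2+h_3^2$ with linearly independent $h_i$. These form a basis of $K$, so they have no common complex projective zero and are a regular sequence. Their syzygies are therefore generated by the Koszul syzygies, whose coefficients are quadratic. In particular,
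\begin{equation}\label{inj}
\hbox{the multiplication map }H_1\otimes K\to H_3\hbox{ is injective.}
\end{equation}
We shall find a second representation of $f$ that contradicts (\ref{inj}).

Introduce the quaternion-valued forms
\[
h=h_0+h_1{\bf i}+h_2{\bf j}+h_3{\bf k},\qquad \alpha=x_1{\bf i}+x_2{\bf j}+x_3{\bf k}.
\]
Then $f=|h|^2$ and $\alpha^2=-\rho$. We may replace $h$ by its quaternion conjugate $h^*$, or multiply it on either side by a unit quaternion.

Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Identify the quaternions with the complex $2\times2$ matrices satisfying $M=J\overline MJ^{-1}$, where the bar is entrywise complex conjugation. The squared norm is the determinant, and $M^*$ is the adjugate $J^TM^TJ$. At complex points, our forms take values in the full matrix algebra.

\emph{Step 1: factorization on the plane $t=0$.}
Let $C$ be the complex cone $t=\rho=0$. On $C$ the matrix $\alpha$ is traceless and singular, so $C$ has a quadratic parametrization given by $\alpha=\sigma\sigma^TJ$, $\sigma\in\mathbb C^2$. Complex conjugation on $C$ corresponds to $\sigma\mapsto J\bar\sigma$.

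On $C$ we have $\det h=f=0$, and $h\ne0$ for $\sigma\ne0$. By unique factorization, $h=\lambda(\sigma)\mu(\sigma)^T$, where $\lambda,\mu$ are vectors of binary forms of degrees $k$ and $4-k$, neither of which vanishes at any $\sigma\ne0$. Since $h$ has real components, $\lambda(J\bar\sigma)$ is parallel to $J\overline{\lambda(\sigma)}$. Both are nowhere vanishing forms of degree $k$ in $\bar\sigma$, so
\[
\lambda(J\bar\sigma)=\omega J\overline{\lambda(\sigma)}
\]
for a constant $\omega$. Applying this twice gives $\lambda(-\sigma)=-|\omega|^2\lambda(\sigma)$. Hence $k$ is odd and $|\omega|=1$.

Passing to $h^*$ exchanges the two degrees, so we may assume that $k=1$ and $\lambda=T\sigma$ with $T$ invertible. Rescale $\lambda$ so that $\omega=1$. Then $T$ is a real quaternion, which we may take to be a unit. After replacing $h$ by $T^{-1}h$, we have $h=\sigma\mu^T$ on $C$. As $\sigma^TJ\sigma=0$, the product $\alpha h$ vanishes on $C$. Thus $\alpha h|_{t=0}=-\rho\beta$ for a quaternion-valued linear form $\beta$ in $x$, and
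\[
h=\alpha\beta+t\gamma+t^2c_0,
\]
where $\gamma$ is linear in $x$ and $c_0$ is constant.

\emph{Step 2: extension of the factorization.}
Since $f\in t^2H_2+\rho H_2$, the coefficient of $t$ in $\det h$ vanishes on $C$. There $\mu^T=\sigma^TJ\beta$, and this coefficient equals
\[
{\rm trace}\big((\alpha\beta)^*\gamma\big)=(\sigma^TJ\gamma)J^T\mu.
\]
So the cubic row vector $\sigma^TJ\gamma$ is parallel to the nowhere vanishing cubic row vector $\mu^T$. It is therefore equal to $s\mu^T$ for a constant $s$, and $\alpha\gamma=s\alpha\beta$ on $C$. Conjugating this identity shows that $s$ is real.

It follows that $\alpha(\gamma-s\beta)=-\rho c_1$ for a quaternion $c_1$, that is, $\gamma=s\beta+\alpha c_1$. Hence
\[
h=(\alpha+st)(\beta+c_1t)+(c_0-sc_1)t^2.
\]
After multiplying on the right by a unit quaternion, we have $h=ab^*+ct^2$, where $a=\alpha+st$, $b$ is a quaternion-valued linear form, and $c$ is real.

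\emph{Step 3: a second representation.}
Let $a_i,b_i$ $(0\le i\le3)$ be the components of $a,b$, and put $p_{ij}=a_ib_j-a_jb_i$. By Lagrange's identity,
\[
f=|a|^2|b|^2+2ct^2\sum_ia_ib_i+c^2t^4=\Big(\sum_ia_ib_i+ct^2\Big)^2+\sum_{i<j}p_{ij}^2.
\]
So every $p_{ij}$ lies in $K$. We have $a_i=x_i$ for $i\ge1$, and hence
\[
x_1p_{23}-x_2p_{13}+x_3p_{12}=0.
\]
By (\ref{inj}), $p_{12}=p_{13}=p_{23}=0$. Next, $x_ip_{0j}-x_jp_{0i}=a_0p_{ij}=0$ for $1\le i<j\le3$, so (\ref{inj}) gives $p_{01}=p_{02}=p_{03}=0$. Thus $f$ is a single square, contrary to (B1).\qed
\end{proof}

\begin{thm}\label{thm:main}
For positive definite $n\times n$ matrices $W,V$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] (SRQ) has an exact SDP formulation.
\item[(ii)] The identity (\ref{sos}) holds for all $B,D$.
\item[(iii)] $W$ is a multiple of $V$, or $n\le3$, or $n=4$ and $V^{-1}W$ has an eigenvalue of multiplicity three.
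\end{enumerate}
\end{thm}
\begin{proof}
Assume (iii). If $W$ is a multiple of $V$, each member of $\cP$ is a product of two positive semidefinite quadratic forms, and so is SOS. If $n\le3$, every nonnegative quartic form is SOS by Hilbert's theorem \cite{Hil}. In the last case, the pencil is congruent to ${\rm span}\{t^2,\rho\}$ and Theorem \ref{thm:four} applies. Thus (ii) holds, and (ii) clearly implies (i).

Next, we observe that (i) is inherited by every subspace $S\subseteq\R^n$. By (E) with $g=W\cdot{\rm dist}(\cdot,S)^2$, every positive member of $\cP(W|_S,V|_S)$ is the restriction of a member of $\cP(W,V)$. So $\cP(W|_S,V|_S)$ is the closure of a linear image of $\cP(W,V)$.

Now suppose that (iii) fails, and let $m<n$ be the largest multiplicity of an eigenvalue of $V^{-1}W$. Diagonalize $W$ and $V$ simultaneously. If $m\le n-2$, we can select four coordinates such that no three of their eigenvalues are equal. The corresponding subspace is covered by Example \ref{ex1} or Example \ref{ex2}. If $m=n-1$, then $n\ge5$, and some five-dimensional coordinate subspace is covered by Example \ref{ex3}. In either case (i) fails.\qed
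\end{proof}

\begin{remark}
In the moment hierarchies of \cite{BHL,GWZ}, the numerators supply the linear objective. Outside the cases in (iii), no fixed relaxation from these hierarchies is therefore exact for all $B,D$. This remains true after adding any finite family of semidefinite constraints and auxiliary variables built from $W,V$.
\end{remark}

\section{Two extensions}

In this section, we first allow the formulation to depend arbitrarily on $B$, so that only $D$ has to enter linearly. Then we turn to total least squares.

\begin{thm}\label{thm:fixed}
Suppose that every linear combination of $B,W,V$ with coefficients not all zero has rank at least $25$. Then $\{(D,\tau):v({\rm SRQ})\le\tau\}$ is not a shadow. The hypothesis holds for generic $B,W,V$ when $n\ge26$.
\end{thm}
\begin{proof}
The last assertion holds because symmetric matrices of corank at least two have codimension three, so a generic projective plane avoids them.

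Suppose that the set is a shadow. Apply Lemma \ref{lem:U} to its image $C$ under $(D,\tau)\mapsto\tau WV-BV-DW$, and let $U$ be the resulting space.

Let $\xi\in\R^4$ and $\nu=t^2+\|\xi\|^2$. By Example \ref{ex3}, the nonnegative forms in $t^2H_2+\nu H_2$ do not form a shadow, so they are not all SOS. Adding a small multiple of $\nu^2$, we obtain a positive form
\[
F=t^2a+\nu d
\]
that is not SOS. After rotating $\xi$, we can write
\[
\nu=t\ell_1+\sum_{i=1}^4\xi_i^2,\qquad d=t\ell_2+\sum_{i=1}^4d_i\xi_i^2,
\]
with linear forms $\ell_1,\ell_2$. We shall obtain $F$ as a magnified limit of members of $C$.

\emph{Step 1: two indefinite forms.}
Let $\Omega$ be the open set of pairs $(r,\mu)$ for which every nontrivial combination of
\[
E_1=V-rW,\qquad E_2=\mu W-B
\]
has at least nine positive eigenvalues. We show that $\Omega\ne\emptyset$, by an argument of the kind used for higher-rank numerical ranges in \cite{LPS}.

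We may assume that $W=I$. For a unit vector $c\in\R^2$, put $A_c=c_1V+c_2B$, and let $\phi(c)$ be its ninth largest eigenvalue. Let $y$ maximize $\min_{\|c\|=1}\{\phi(c)-c^Ty\}$, and denote the maximum by $\vartheta$. By optimality and Carath\'eodory's theorem, there are at most three active vectors $c^j$, and weights $\theta_j>0$ summing to one, with $\sum_j\theta_jc^j=0$. The matrices $G_j=A_{c^j}-\phi(c^j)I$ then satisfy $\sum_j\theta_jG_j=-\vartheta I$.

Each $G_j$ is negative semidefinite on an invariant subspace of codimension eight. If $\vartheta\le0$, the intersection of these subspaces lies in the kernel of $G_1$. This gives ${\rm rank}\,G_1\le24$, which is excluded. Hence $\vartheta>0$ and $y\in\Omega$.

\emph{Step 2: choice of a point.}
Let $(r,\mu)\in\Omega$. The image of any subspace under $x\mapsto(E_1(x),E_2(x))$ is a convex cone, by Dines' theorem \cite{Din}. If the subspace has codimension at most eight, this cone lies in no closed half-plane, and so equals $\R^2$. Call two vectors orthogonal if they are orthogonal for both $E_1$ and $E_2$. Then, given at most four vectors, there is a vector orthogonal to them with any prescribed value of $(E_1,E_2)$.

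Take three mutually orthogonal vectors with values $(1,0)$, $(0,1)$ and $(-1,-1)$, and let $p$ be their sum. Then $E_1(p)=E_2(p)=0$. Pairing with the first two vectors shows that $E_1p$ and $E_2p$ are linearly independent. These properties, and membership in $\Omega$, persist if we move $p$ slightly and reset $r=V(p)/W(p)$, $\mu=B(p)/W(p)$. So we may assume that $U$ is analytic near $p$.

\emph{Step 3: magnification.}
Choose mutually orthogonal vectors $e_1,\dots,e_4$, orthogonal to $p$, with values $(1,d_i)$. Choose $p_1,p_2$ such that $[2p^TE_jp_k]_{j,k=1}^2$ is the identity matrix, and define
\[
\Gamma_\epsilon(t,\xi)=tp+\epsilon\sum_{i=1}^4\xi_ie_i+\epsilon^2(\ell_1p_1+\ell_2p_2).
\]
Then
\[
E_1\circ\Gamma_\epsilon=\epsilon^2\nu+O(\epsilon^3),\quad
E_2\circ\Gamma_\epsilon=\epsilon^2d+O(\epsilon^3),\quad
W\circ\Gamma_\epsilon=W(p)t^2+O(\epsilon).
\]
The first relation shows that the linear map $\Gamma_\epsilon$ is injective for small $\epsilon>0$. Choose a quadratic form $a_\epsilon$ on $\R^n$ with $a_\epsilon\circ\Gamma_\epsilon=\epsilon^4a/W(p)$, and put $f_\epsilon=a_\epsilon W+E_1E_2$. Then
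\[
\epsilon^{-4}f_\epsilon\circ\Gamma_\epsilon\longrightarrow F.
\]
In particular, $f_\epsilon$ is positive on the range of $\Gamma_\epsilon$ for small $\epsilon$. By (E), we can make it positive on $\R^n$ by adding to $a_\epsilon$ a multiple of the squared distance to that range.

Since $f_\epsilon+BV$ is divisible by $W$, we have $f_\epsilon\in C$. Lemma \ref{lem:lim}, applied to $\epsilon^{-4}f_\epsilon$ and $\gamma=\Gamma_\epsilon(1,\xi)$, shows that $F(1,\xi)$ is SOS. Then so is $F$, a contradiction.\qed
\end{proof}

Finally, consider the Tikhonov regularized total least squares problem \cite{BB}
\[
{\rm(TLS)}\qquad\inf_{x\in\R^m}\ \frac{\|Ax-b\|^2}{\|x\|^2+1}+\|Lx\|^2,
\]
with the regularization parameter absorbed in $L$. Its data are the positive semidefinite forms $M=\|Ax-x_0b\|^2$ and $G=\|Lx\|^2$. As before, an exact SDP formulation means that
\[
\mathcal E=\{(M,G,\tau):\ M\succeq0,\ G\succeq0,\ \tau\le v({\rm TLS})\}
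\]
is a shadow.

\begin{thm}
(TLS) has an exact SDP formulation for $m\le3$, and has none for $m\ge5$.
\end{thm}
\begin{proof}
Put $\nu=x_0^2+\|x\|^2$. We have $\tau\le v({\rm TLS})$ if and only if
\[
f=x_0^2(M-\tau\nu)+\nu G
\]
is nonnegative. For $m\le3$, this is equivalent to $f$ being SOS, by Hilbert's theorem and Theorem \ref{thm:four}.

For $m\ge5$, let $S$ be the subspace $x_5=x_0$, $x_6=\cdots=x_m=0$, with coordinates $x_0,\dots,x_4$. The linear map $(M,G,\tau)\mapsto f|_S$ sends $\mathcal E$ into the cone $\cP$ of the pencil ${\rm span}\{x_0^2,\nu|_S\}$. This cone is not a shadow, by Example \ref{ex3}. So it suffices to show that the image contains every positive form $x_0^2a+\nu|_S\,d$ in $\cP$.

For such a form, $d$ is positive on $x_0=0$. Replacing $(a,d)$ by $(a-k\nu|_S,\,d+kx_0^2)$ with $k$ large, we may assume that $d\succ0$. Set
\[
G=d(x_5,x_1,\dots,x_4)+\sum_{i>5}x_i^2.
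\]
Then $x_0^2a+\nu G$ is positive on $S$ and on $x_0=0$. By (E), it becomes positive everywhere after we add a large multiple of ${\rm dist}(\cdot,S)^2$ to $a$. Taking $M=a+\tau\nu$ with $\tau$ large gives the required point of $\mathcal E$.\qed
\end{proof}

\section{Conclusions}
We have determined all denominators for which (SRQ) has an exact SDP formulation. Whenever some SDP is exact, the sum-of-squares program (\ref{sos}) is exact, and for $n\ge5$ this happens only for proportional denominators. So, although (SRQ) is polynomially solvable, the search over SDPs in \cite{NSX,WWX} cannot in general be replaced by one SDP in which the numerators are linear data. For generic data with $n\ge26$, the same holds even if only one numerator is required to enter linearly.

These results do not exclude convex formulations over other cones, or SDPs whose coefficients depend nonlinearly on all the data. The least dimension in Theorem \ref{thm:fixed} and the case $m=4$ of (TLS) remain open.

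\end{document}
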